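\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{No Proper Minor-Closed Family of Patterns\\ Approximates All Continuous Invariants of Treewidth Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which functions can be approximated from homomorphism densities, uniformly over graphs of all sizes.
NT and Maehara stated that a pattern family $\F$ approximates every continuous function that its homomorphism numbers determine. This is true for trees.
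We construct a single graph parameter that is Lipschitz in the cut distance and is determined exactly by patterns of treewidth two, but that cannot be approximated from the densities of \emph{any} family excluding a minor.
Hence, among the minor-closed families containing all graphs of treewidth two, only the family of all graphs is universal.
It also follows that graphons with equal planar densities need not be limits of quantum isomorphic graphs.
With vertex features, we show that homomorphism convolution is not universal even when all patterns are allowed.
\end{abstract}

\section{Introduction}

\subsection{Background}

The expressive power of a graph learning model is usually measured by the pairs of graphs that it distinguishes.
What a learning task needs, however, is that the model approximates the target function.
On graphs of bounded size the two properties are equivalent, by the Stone--Weierstrass theorem.
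A model that is meant to transfer from small graphs to large ones needs this equivalence without a size bound.

NT and Maehara~\cite{nt} proposed a framework for this setting.
One fixes a family $\F$ of patterns and describes a graph $G$ by the homomorphism numbers $\hom(F,G)$, $F\in\F$.
A function is \emph{$\F$-invariant} if these numbers determine it.
Let us call $\F$ \emph{universal} if every $\F$-invariant function that extends continuously to the graphon space is a uniform limit of polynomials in the densities $t(F,\cdot)$, $F\in\F$.
Theorem~8 of~\cite{nt}, read with densities as in its proof, states that every family is universal.

What is proved there (Theorem~11 of~\cite{nt}) is the corresponding statement for functions that agree on \emph{graphons} with equal $\F$-densities.
That is a stronger hypothesis.
The known descriptions of $\F$-invariance, by the Weisfeiler--Leman (WL) tests or by quantum isomorphism, concern finite graphs.
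So the following question remains.

\begin{question}\label{q}
Which pattern families are universal? If a family is not universal, how far must it be enlarged to approximate its own continuous invariants?
\end{question}

\subsection{Homomorphism Densities as an Approximator}

We answer Question~\ref{q} within the minor-closed families that contain all graphs of treewidth two.
These include the graphs of treewidth at most $k$ for each $k\ge2$, the planar graphs, the graphs of bounded genus, and the $K_s$-minor-free graphs for each $s\ge4$.
The results are as follows.
\begin{itemize}
\item One Lipschitz function is determined by treewidth-two patterns and is not approximable from any family that excludes a minor (Theorem~\ref{thm:main}). So none of the above families is universal, and passing to a larger proper minor-closed family does not help.
\item For every proper minor-closed family, there are graphons with equal densities from that family which are not limits of $2$-WL-indistinguishable graphs (Corollary~\ref{cor}).
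\item With three possible vertex features, the density of a colored three-vertex path is determined by star convolutions and is not approximable by convolutions with arbitrary patterns (Theorem~\ref{thm:features}).
\end{itemize}

The main construction rests on a simple fact: squaring maps the circle group onto itself, but it maps a finite subgroup onto itself only if the subgroup has odd order.
We attach to an unsatisfiable parity system a set of equations on the circle that make every variable a square.
On a graphon these equations are invisible to patterns that exclude a minor.
On a finite graph they force all ambiguity left by the $2$-WL test to have odd order, and this reveals the parity variables.

\subsection{Related Works}

\subsubsection{Separation and Approximation}

For bounded size, the equivalence between separation and approximation is developed in~\cite{chen,geerts}.
For unbounded size, the known universality theorems assume invariance on graphons~\cite{nt,fine,herbst}.
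The graphon versions of color refinement and of the WL tests are due to Greb\'ik and Rocha~\cite{grebik} and B\"oker~\cite{boker}.

The closest results compare the finite and the limiting equivalence relations.
Hladk\'y and Hng~\cite{hng} proved that graphons with equal tree densities are limits of graphs with equal tree homomorphism numbers. Together with Theorem~11 of~\cite{nt}, this shows that trees are universal.
Hladk\'y, I\v{l}kovi\v{c}, Le\'on and Shu~\cite{cospectral} list four such relations, given by all graphs, trees, cycles and planar graphs.
They show that the analogous statement fails for cycles, and they leave the planar case untreated.
Their obstruction is the edge density, which becomes approximable once a single edge is added to the family.

\subsubsection{Homomorphism Indistinguishability}

Patterns of treewidth at most $k$ correspond to the $k$-WL test~\cite{dvorak,dgr}, and planar patterns correspond to quantum isomorphism~\cite{mr}.
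Our graphons are a compact-group version of the construction of Cai, F\"urer and Immerman~\cite{cfi} and of its extension to linear systems~\cite{atserias}.
Overdetermined systems that look underdetermined locally go back to Gurevich and Shelah~\cite{gs}.

Over $\Z_2$, our flows are essentially the weak oddomorphisms of Roberson~\cite{roberson}, who conjectured that no proper minor-closed family determines all graphs.
Neuen and Seppelt~\cite{ns} treat the families whose structure involves no vortices.
We need integer coefficients as well as vortices, so we give a complete proof (Theorem~\ref{thm:flow}).
It adapts the folding and curvature arguments of small cancellation theory~\cite{ls}, which Slofstra and Zhang~\cite{sz} applied to planar diagrams of linear systems.
The argument on orders in Lemma~\ref{lem:invariant} is in the spirit of Higman's group without finite quotients~\cite{higman}.

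\section{Graphs without Features}

\subsection{Definition}

Graphs are finite and simple. We write $\G$ for the family of all graphs and $\T_k$ for those of treewidth at most $k$.
Graphs $G,H$ are \emph{$\F$-indistinguishable} if $\hom(F,G)=\hom(F,H)$ for all $F\in\F$.

A \emph{kernel} is a bounded measurable complex function on $X\times X$, where $X$ is a standard probability space.
We write $K\circ L$ for the composition of kernels as integral operators, $K^*$ for the adjoint, and $\psi\otimes\bar\psi$ for the kernel $\psi(x)\overline{\psi(y)}$.
A \emph{graphon} is a symmetric kernel $W$ with values in $[0,1]$, and
\[
t(F,W)=\int\prod_{ab\in E(F)}W(x_a,x_b)\prod_{a\in V(F)}dx_a .
\]
A graph is regarded as a graphon on its vertex set with the uniform measure.
Under the cut distance $\delta_\square$, the graphons form a compact space $\overline\G$. Graphs are dense in it, and the densities are continuous and separate its points~\cite{lovasz}.
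A function on $\overline\G$ is \emph{$\F$-invariant} if it agrees on any two $\F$-indistinguishable graphs.\footnote{One could instead require agreement on graphs with equal $\F$-densities. Our function satisfies this too, since two graphs can be blown up to a common size without changing their graphons.}

We use the following standard facts on the $2$-WL test~\cite{cp}.
The test colors the ordered pairs of vertices of $G$.
The complex matrices that are constant on each color class form a space $\W(G)$.
It contains the adjacency matrix and is closed under matrix products, entrywise operations and transposition.
The colors on the diagonal partition $V(G)$ into \emph{fibers}.
The color of $(x,y)$ determines the fibers of $x$ and $y$, and the number of $y$ for which $(x,y)$ has a given color depends only on the fiber of $x$.

\begin{theorem}[\cite{dvorak,dgr}]\label{thm:wl}
Graphs $G,H$ are $\T_2$-indistinguishable if and only if the $2$-WL test does not distinguish them.
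In that case their color classes correspond and have equal sizes. The induced map $\W(G)\to\W(H)$ preserves the adjacency matrix and the operations above.
\end{theorem}

\subsection{Expressive Power: Non-universality Theorem}

\begin{theorem}\label{thm:main}
There is a $\T_2$-invariant Lipschitz function $f\colon\overline\G\to\R$ with the following property.
For every family $\F$ that excludes some minor there is $\epsilon>0$ such that
\[
\sup_{G\in\G}\,\bigl|f(G)-\Psi\bigl(t(F_1,G),\dots,t(F_n,G)\bigr)\bigr|\ge\epsilon
\]
for all $n$, all $F_1,\dots,F_n\in\F$ and all continuous $\Psi\colon[0,1]^n\to\R$.
\end{theorem}

\begin{theorem}\label{thm:pair}
For every $s\ge1$ there are graphons $U_s^+,U_s^-$ and a $\T_2$-invariant Lipschitz function $f_s\colon\overline\G\to\R$ such that
\begin{enumerate}
\item[(a)] $t(F,U_s^+)=t(F,U_s^-)$ for every $K_s$-minor-free graph $F$, and
\item[(b)] $f_s(U_s^+)>0>f_s(U_s^-)$.
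\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:pair}]
Scale each $f_s$ to be $1$-Lipschitz and bounded by $1$.
We choose $c_s\in(0,2^{-s}]$ inductively so that the values of $\sum_{j\le s}c_jf_j$ at $U_s^+$ and $U_s^-$ differ by some $d_s>0$.
This excludes at most one value of $c_s$, so we may also require $c_s\le2^{-s-2}d_j$ for all $j<s$.
Then $f=\sum_sc_sf_s$ is Lipschitz and $\T_2$-invariant, and $f(U_s^+)\ne f(U_s^-)$ for every $s$.

Choose $s$ so that $\F$ is $K_s$-minor-free.
Graphs are dense in $\overline\G$, so the supremum in the theorem may be taken over all graphons.
The approximating function agrees on $U_s^+$ and $U_s^-$. Hence $\epsilon=|f(U_s^+)-f(U_s^-)|/2$ works.
\end{proof}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] A minor-closed family $\F\supseteq\T_2$ is universal if and only if $\F=\G$.
\item[(b)] For every proper minor-closed family $\F$ there are graphons $U^+,U^-$ with equal $\F$-densities such that, whenever $G_i\to U^+$ and $H_i\to U^-$, the $2$-WL test distinguishes $G_i$ from $H_i$ for all large $i$.
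In particular, graphons with equal planar densities need not be limits of quantum isomorphic graphs.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The family $\G$ is universal by the Stone--Weierstrass theorem. Any other $\F$ excludes a minor, and $f$ is $\F$-invariant.

(b) Take $U^\pm=U_s^\pm$ with $s$ large. Then $f_s(G_i)>0>f_s(H_i)$ for large $i$.
Quantum isomorphic graphs are indistinguishable by planar patterns~\cite{mr}, and these include $\T_2$.
\end{proof}

Theorem~\ref{thm:main} also applies to tensorized networks that start from the adjacency matrix, apply continuous pointwise maps, and aggregate by averaging.
If the tensors have at most $k+1$ indices, polynomial approximation of the pointwise maps shows that the output is a uniform limit of polynomials in $\T_k$-densities.
So no fixed order suffices to approximate $f$.

The rest of this section proves Theorem~\ref{thm:pair}.

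\subsection{Flows on Pattern Graphs}

A \emph{system} consists of a graph $\Lambda$, abelian groups $V_v$ and $E_e$ for its vertices and edges, and homomorphisms $E_e\to V_v$ for $v\in e$.
For $r\ge1$, it is \emph{$r$-independent} if $\bigoplus_{e\in I}E_e\to V_v$ is injective for every $v$ and every set $I$ of at most $r$ edges at $v$.
We then regard $E_{uv}$ as a subgroup of both $V_u$ and $V_v$.
The \emph{girth} of the system is that of $\Lambda$.

A \emph{flow} on a graph $F$ gives each vertex $a$ a \emph{type} $\pi(a)\in V(\Lambda)$, and each edge $ab$ values $\alpha(a,b)=-\alpha(b,a)$.
These values lie in $V_v$ if both ends have type $v$, lie in $E_{uv}$ if the ends have adjacent types $u,v$, and are zero otherwise.
The flow is \emph{balanced at $a$} if $\partial\alpha(a)=\sum_b\alpha(a,b)$ vanishes in $V_{\pi(a)}$. It is \emph{balanced} if this holds at every vertex.
Its \emph{totals} are
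\[
z(u,v)=\sum_{\pi(a)=u,\ \pi(b)=v}\alpha(a,b)\in E_{uv}\qquad(uv\in E(\Lambda)).
\]
For every type $v$ we have
\begin{equation}\label{eq:div}
\sum_{\pi(a)=v}\partial\alpha(a)=\sum_{u}z(v,u)\quad\text{in }V_v .
\end{equation}
A class of graphs is \emph{$(r,\gamma)$-null} if it is closed under subgraphs and, in every $r$-independent system of girth at least $\gamma$, every balanced flow on a member of the class has all totals zero.

\begin{theorem}\label{thm:flow}
For every $s$, the class of $K_s$-minor-free graphs is $(r,\gamma)$-null for some $r,\gamma$.
\end{theorem}

We first deal with small exceptional sets and with tree-decompositions.

\begin{lemma}\label{lem:apex}
Suppose that $F-A$ belongs to an $(r,\gamma)$-null class, and consider a flow on $F$ that is balanced outside a set $S$.
If the system is $(r+|A|+|S|)$-independent and has girth at least $\gamma$, then $z(u,v)=0$ unless $u,v\in\pi(S)$.
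\end{lemma}

\begin{proof}
Let $T=\pi(A\cup S)$.
Delete $T$ from $\Lambda$, and replace each remaining $V_v$ by its quotient by the groups $E_{uv}$, $u\in T$.
The new system is $r$-independent.
In it, the restriction of the flow to the vertices with types outside $T$ is balanced.
Hence $z(u,v)=0$ for $u,v\notin T$.

If $v\notin\pi(S)$, then $\sum_uz(v,u)=0$ by~\eqref{eq:div}.
For $v\notin T$, only the terms with $u\in T$ can be nonzero, so all terms vanish by independence.
The same argument now applies to $v\in T\setminus\pi(S)$.
\end{proof}

The \emph{adhesion sets} of a tree-decomposition are the intersections of adjacent bags.
The \emph{torso} of a bag is the subgraph that it induces, with its adhesion sets completed to cliques.

\begin{lemma}\label{lem:tree}
Let $\mathcal C$ be $(r,\gamma)$-null.
Consider the graphs having a tree-decomposition in which adhesion sets have size at most $k$ and every torso belongs to $\mathcal C$ after deleting at most $k$ vertices.
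These graphs form an $(r+2k,\gamma)$-null class.
In particular, the graphs of treewidth less than $k$ form a $(1+2k,3)$-null class.
\end{lemma}

\begin{proof}
Closure under subgraphs is clear.
Given a balanced flow, complete the adhesion sets to cliques by edges of value zero.
We use induction on the number of bags. For one bag, apply Lemma~\ref{lem:apex} with $S=\emptyset$.

Otherwise take a leaf bag $B$ with adhesion set $S$, and let $\alpha'$ be the part of the flow on edges with an end in $B\setminus S$.
It is balanced outside $S$. By Lemma~\ref{lem:apex}, its totals $z'(u,v)$ vanish unless $u,v\in\pi(S)$.
Choose a representative in $S$ for each type in $\pi(S)$, and put $z'(u,v)$ on the edge between the representatives of $u$ and $v$.
For every other $a\in S$, put $\partial\alpha'(a)$ on the edge from $a$ to the representative of its type.
By~\eqref{eq:div}, this flow on the clique $S$ has the same $\partial$ and the same totals as $\alpha'$.
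Substitute it for $\alpha'$ and delete $B\setminus S$. This removes a bag.

For the last statement, let $\mathcal C$ consist of the empty graph.
\end{proof}

\subsection{Flows on Surfaces with Vortices}

Take a closed connected surface of Euler genus at most $k$, where $k\ge1$, with at most $k$ disjoint closed discs, called \emph{caps}.
Removing their interiors leaves a surface $\Sigma$, whose boundary circles are the \emph{cuffs}.
A graph is \emph{$k$-drawn} if it has the following representation on such a surface.
\begin{itemize}
\item Each vertex is either \emph{inner}, an interior point of $\Sigma$, or \emph{outer}, a nonempty open arc of a cuff. No point lies in more than $k$ arcs.
\item Each edge is either hidden or drawn. A \emph{hidden} edge joins two outer vertices and is marked by a common point of their arcs.
\item A \emph{drawn} edge is a simple curve between its ends, where an end at an outer vertex is a point of its arc. Drawn edges meet the cuffs and the inner vertices only at their ends, and meet each other only at common inner ends.
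\end{itemize}

\begin{theorem}[Structure Theorem~\cite{rs}]\label{thm:rs}
For every $s$ there is $k$ such that every $K_s$-minor-free graph has a tree-decomposition with adhesion sets of size at most $k$, in which every torso is $k$-drawn after deleting at most $k$ vertices.
\end{theorem}

In the usual formulation, each cuff carries a \emph{vortex}. This is a graph with a path-decomposition of bounded width, with one bag for each embedded vertex on the cuff, in order, and containing that vertex.
To obtain our formulation, give each vortex vertex a slight enlargement of the arc spanned by its bags, and move the ends of the embedded edges slightly apart.

The \emph{faces} of a $k$-drawn graph are the components of $\Sigma$ minus the inner vertices and the drawn edges.
A face is \emph{internal} if it meets no cuff.

\begin{lemma}\label{lem:tw}
A $k$-drawn graph without internal faces has treewidth less than a constant $\tau=\tau(k)$.
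\end{lemma}

\begin{proof}
Mark finitely many points on the cuffs: the ends of drawn edges, the marks of hidden edges, a point in every arc, a point in every face, and at least three points on every cuff.
Consider the embedded graph formed by the inner vertices, the drawn edges, and the cuffs subdivided at the marked points.
Join each inner vertex, through an incident face, to the point chosen for that face. Join the center of each cap to all marked points on its cuff.
Every vertex is now within distance two of a center, so every component has diameter less than $5k$.
Graphs of bounded Euler genus and bounded diameter have bounded treewidth~\cite{eppstein}.

In a tree-decomposition of this graph, drop the centers and replace each marked point by the at most $k$ outer vertices whose arcs contain it.
The marked points of an arc induce a connected subgraph, so the result is a tree-decomposition of the original graph.
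\end{proof}

\begin{lemma}\label{lem:surface}
The $k$-drawn graphs form an $(r,\gamma)$-null class for $r=2\tau+2k+3$ and $\gamma=18k(2k+5)$.
\end{lemma}

\begin{proof}
Fix the system.
Among the $k$-drawn graphs that carry a balanced flow with a nonzero total, choose $F$ with the fewest inner vertices, and then with the fewest edges.
All its edges have nonzero values.
In the reductions below we delete loops, and we merge parallel edges by adding their values.

\emph{Step 1: folding.}
Say that a face \emph{sees} the inner vertices on its boundary and the outer vertices whose arcs it meets.
Suppose that a face sees an inner vertex $a$ and another vertex $b$ of the same type.
We can slide $a$, with its edges, through the face and merge it with $b$. If $b$ is outer, these edges now end at distinct points of its arc.
The arcs and the totals do not change, and the flow stays balanced. By minimality,
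\begin{equation}\label{eq:fold}
\text{no face sees an inner vertex and another vertex of the same type.}
\end{equation}
In particular, every edge at an inner vertex joins different types.

An inner vertex cannot have degree zero, by minimality, or degree one, by balance.
Suppose that it has degree two.
By $2$-independence its two neighbors have the same type, and the path through it can be replaced by one edge carrying the same value.
This changes no total and contradicts minimality. So inner vertices have degree at least three.

An internal face sees only inner vertices, and a boundary walk of it never backtracks.
The walk therefore contains a cycle, which by~\eqref{eq:fold} maps injectively to $\Lambda$.
So every internal face borders at least $\gamma$ edges.
By Lemmas~\ref{lem:tree} and~\ref{lem:tw}, the number $N$ of internal faces is positive.

\emph{Step 2: an internal face runs along a cuff.}
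We draw a multigraph $D$ on the closed surface.
Its vertices are the centers of the caps and one point in each internal face.
For each drawn edge of $F$ that borders an internal face, $D$ has an edge that crosses it once and meets no other drawn edge.
On a side where the face is internal, this edge of $D$ ends at the point of that face.
On a side where it is not, the edge runs through the face to a cuff, and then radially to the center of the cap.
These edges can be drawn without crossings, by choosing a star in each face.

Let $\Delta$ be an open disc containing no vertex of $D$.
The inner vertices in $\Delta$, with the edges between them that lie in $\Delta$, form a forest.
Indeed, a cycle would enclose a cap or an internal face, and hence a vertex of $D$.

Now suppose that $\Delta$ is a face of $D$ with no cap center on its boundary.
Then it meets no cap. Its forest is nonempty and all its vertices have degree at least three in $F$.
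So at least three half-edges leave $\Delta$, and $\Delta$ has at least three sides.
Every edge of $D$ has an end in an internal face.
Consequently a disc face of $D$ with fewer than three sides is bounded by two edges joining an internal face to a cap center. Call such a face a \emph{bigon}.

Let $n_2$ be the number of bigons and $n_3$ the number of other disc faces.
Let $c=2|E(D)|-2n_2$ be the number of corners outside bigons, so that $c\ge3n_3$.
Faces other than discs have nonpositive Euler characteristic. Hence
\[
2-k\le|V(D)|-|E(D)|+n_2+n_3\le N+k-c/6 ,
\]
which gives $c\le18kN$.
So the point of some internal face $O$ has at most $18k$ corners outside bigons.
Its degree is at least $\gamma$.
Therefore it has $L=2k+5$ consecutive edges $\eta_1,\dots,\eta_L$ with a bigon between each $\eta_j$ and $\eta_{j+1}$.

All these edges lead to the same cap.
Let $\eta_j$ cross the edge $\varepsilon_j$ of $F$ and meet the cuff at $q_j$.
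Let $B_j$ be the set of outer vertices whose arcs contain $q_j$, so $|B_j|\le k$.

\emph{Step 3: a fold is still possible.}
Fix $1<j<L$.
Let $\Delta$ be the open disc formed by the bigons between $\eta_1$ and $\eta_j$, together with the edges separating them.
It meets the cuffs in an arc from $q_1$ to $q_j$.
Let $F'$ consist of the drawn edges contained in $\Delta$ and the hidden edges marked in $\Delta$.
Its inner vertices induce a forest, by Step~2.
So $F'$ has no internal face, and its treewidth is less than $\tau$.

Let $a_1$ and $a_j$ be the ends of $\varepsilon_1$ and $\varepsilon_j$ in $\Delta$.
The flow restricted to $F'$ is balanced outside
\[
S=B_1\cup B_j\cup\{a_1,a_j\}.
\]
Since $|S|\le2k+2$, Lemmas~\ref{lem:apex} and~\ref{lem:tree} show that its totals $z'$ vanish except between types in $\pi(S)$.

Let $b_j$ be the other end of $\varepsilon_j$, and put $u=\pi(a_j)$ and $v=\pi(b_j)$.
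We claim that $u$ or $v$ belongs to $\pi(B_1\cup B_j\cup\{a_1\})$.
If not, then $a_j$ is the only vertex of type $u$ in $S$, and $v\notin\pi(S)$. So~\eqref{eq:div} gives
\[
-\alpha(a_j,b_j)=\sum_{w\in\pi(S)}z'(u,w).
\]
This writes a nonzero element of $E_{uv}$ in terms of fewer than $r$ other edge groups at $u$, contrary to independence.

The face containing $q_j$ sees $a_j$, $b_j$ and all of $B_j$. By~\eqref{eq:fold}, neither $u$ nor $v$ lies in $\pi(B_j)$.
Thus each of $\varepsilon_2,\dots,\varepsilon_{L-1}$ has an end whose type lies in $\pi(B_1\cup\{a_1\})$.
The face $O$ sees all these ends, so by~\eqref{eq:fold} there are at most $k+1$ of them.
Each lies in one bigon, and so belongs to at most two of these edges.
Hence $L-2\le2k+2$, a contradiction.
\end{proof}

Theorem~\ref{thm:flow} follows from Theorem~\ref{thm:rs} and Lemmas~\ref{lem:tree} and~\ref{lem:surface}.

\subsection{Two Indistinguishable Graphons}

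Fix $s$, and take $r,\gamma$ from Theorem~\ref{thm:flow}.
Let $\Lambda$ be a $6r$-regular graph of girth at least $\gamma$~\cite{es}.
By Petersen's theorem it splits into $3r$ two-factors. Orient each of their cycles.
Call the edges of $r$ of the factors \emph{sign edges}, and put $E_e=\Z_2$ for them.
Call the other edges \emph{circle edges}, and put $E_e=\Z$ for them.
Each vertex has $3r$ outgoing edges and $2r$ incoming circle edges.

Let $M$ be a $3r\times2r$ matrix of positive integers with no vanishing square minor, for example a multiple of a Cauchy matrix.
At a vertex $v$, index its rows by the outgoing edges and its columns by the incoming circle edges.
Writing $\delta_e$ for the unit vectors, define
\begin{equation}\label{eq:rel}
\rho^v=\sum_{\text{sign edges }e\ni v}\delta_e,
\qquad
m^e=\delta_e+2\sum_{j}M_{ej}\,\delta_j\quad(e\text{ outgoing at }v).
\end{equation}
Let $V_v$ be the quotient of $\bigoplus_{e\ni v}E_e$ by the subgroup that these vectors generate.

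\begin{lemma}
This system is $r$-independent.
\end{lemma}

\begin{proof}
We show that every nonzero element $\lambda_0\rho^v+\sum_e\lambda_em^e$ has more than $r$ nonzero coordinates.
Suppose that exactly $\ell$ of the integers $\lambda_e$ are nonzero.
If $\ell=0$, the element is $\rho^v$, which has $2r$ nonzero coordinates.
Otherwise at least $\ell-r$ outgoing circle coordinates are nonzero.
By the choice of $M$, at most $\ell-1$ incoming circle coordinates vanish.
This gives at least $(\ell-r)+(2r-\ell+1)=r+1$ nonzero coordinates.
\end{proof}

Let $A_v$ be the compact dual group of $V_v$.
Its elements are the tuples $(\chi_e)_{e\ni v}$, with $\chi_e=\pm1$ on sign edges and $|\chi_e|=1$ on circle edges, such that $\prod_e\chi_e^{m_e}=1$ for each vector $m$ in~\eqref{eq:rel}.
By independence, each coordinate is uniformly distributed on $\{\pm1\}$ or on the circle.
Let $X$ be the disjoint union of the groups $A_v$, each with Haar measure of mass $1/|V(\Lambda)|$.

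For $e=uv$, let $\varphi_e^+\colon X\to\C$ equal $\chi_e$ on $A_u\cup A_v$ and vanish elsewhere.
Fix one sign edge $e_0=u_0v_0$.
Let $\varphi_e^-=\varphi_e^+$, except that $\varphi^-_{e_0}=-\chi_{e_0}$ on $A_{v_0}$.
Choose injective Borel maps $w_e$ from the unit circle to $(0,1]$ with pairwise disjoint images.
For each edge $e$ oriented from $u$ to $v$, put
\[
U^\pm(x,y)=U^\pm(y,x)=w_e\bigl(\varphi_e^\pm(x)\overline{\varphi_e^\pm(y)}\bigr)\qquad(x\in A_u,\ y\in A_v).
\]
Put $U^\pm=0$ elsewhere. These are the graphons $U_s^\pm$.

\begin{proof}[Proof of Theorem~\ref{thm:pair}(a)]
Split the integral $t(F,U^\pm)$ according to the part $A_{\pi(a)}$ that contains each $x_a$.
Only homomorphisms $\pi\colon F\to\Lambda$ contribute.
By bounded approximation in $L^1$, we may replace each $w_e$ by a finite linear combination of characters of $\{\pm1\}$ or of the circle.

Expand the product.
Each term chooses an element of $E_{\pi(a)\pi(b)}$ for every edge $ab$, so it is a flow on $F$.
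If the flow is not balanced, the term integrates to zero for both graphons.
If it is balanced, the two integrals differ by the factor $(-1)^{z(u_0,v_0)}$.
By Theorem~\ref{thm:flow}, this factor is $1$.
\end{proof}

\subsection{An Invariant That Separates Them}

Fix a smooth, compactly supported $h\colon\R\to[0,1]$ with $h(1)=1$ and $h=0$ on $(-\infty,0.9]$.
A \emph{formula} $p$ assigns a kernel $p(W)$ to each graphon $W$.
Formulas are built from $1$, $W\circ W$ and $W\circ W\circ W$ by linear combinations, pointwise products, pointwise Lipschitz functions, composition and adjoints.
We also allow $p\mapsto h(p)$ for Hermitian $p$, in the sense of the spectral calculus.
All formulas commute with measure-preserving relabelings.

\begin{lemma}\label{lem:formula}
Let $p$ be a formula.
\begin{enumerate}
\item[(a)] For some $c$, we have $\|p(W)\|_\infty\le c$ and $\|p(W)-p(W')\|_1\le c\|W-W'\|_\square$ for all $W,W'$.
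\item[(b)] For a graph $G$, we have $p(G)\in\W(G)$. The map in Theorem~\ref{thm:wl} sends $p(G)$ to $p(H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $K$ is real and $|K|\le1$, then $\|K\circ(W-W')\|_1\le4\|W-W'\|_\square$, and likewise in the other order. This handles the starting formulas.
It remains to see that each operation, on uniformly bounded kernels, is bounded and Lipschitz in $L^1$. This is clear except for $h$.

Let $K,K'$ be Hermitian kernels bounded by $c$.
We have $e^{i\xi K}-I=i\xi K+K\circ R\circ K$ for an operator $R$ of norm at most $\xi^2/2$.
So $e^{i\xi K}-I$ is a kernel bounded by $c|\xi|+c^2\xi^2/2$.
The identity
\[
e^{i\xi K}-e^{i\xi K'}=i\xi\int_0^1e^{i\sigma\xi K}(K-K')e^{i(1-\sigma)\xi K'}\,d\sigma
\]
then bounds the $L^1$ norm of its left side by $|\xi|(1+c|\xi|)^4\|K-K'\|_1$.
Finally, $h(K)=\int\hat h(\xi)(e^{i\xi K}-I)\,d\xi$, where $\hat h$ decays rapidly.

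(b) This follows from Theorem~\ref{thm:wl}. On the union of two finite spectra, $h$ agrees with a polynomial without constant term.
\end{proof}

Let $P_e^\pm=\frac{|V(\Lambda)|}{2}\,\varphi_e^\pm\otimes\overline{\varphi_e^\pm}$. This is an orthogonal projection of rank one.

\begin{lemma}\label{lem:reach}
For each edge $e$ there is one sequence of Hermitian formulas whose values at $U^+$ and $U^-$ are uniformly bounded and converge in $L^1$ to $P_e^+$ and $P_e^-$, respectively.
\end{lemma}

\begin{proof}
Call a pair of kernels \emph{reachable} if it is such a limit of formulas, not necessarily Hermitian.
Uniform boundedness can always be arranged by a Lipschitz truncation.
Reachable pairs are closed under the operations above and under bounded $L^1$ limits.

The polynomials $\lambda-\lambda(1-\lambda^2)^n$ contain only powers of degree at least three.
Applied to the operator of a graphon, they converge to that graphon in $L^2$, by dominated convergence over its eigenvalues. (This replacement of an edge by paths follows~\cite{connectors}.)
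So $(U^+,U^-)$ is reachable.
Hence so is $(\theta(U^+),\theta(U^-))$ for any bounded Borel function $\theta$ applied pointwise.

Let $\theta_e$ be $w_e^{-1}$ on the image of $w_e$ and zero elsewhere, where $e$ is oriented from $u$ to $v$.
The kernel $|\theta_e(U^\pm)|\circ1$ is a multiple of the indicator of $x\in A_u\cup A_v$.
Multiplying these kernels for two edges at $u$ gives the indicator of $x\in A_u$.
Its product $K$ with $\theta_e(U^\pm)$ is the restriction of $\varphi_e^\pm\otimes\overline{\varphi_e^\pm}$ to $A_u\times A_v$.
Now $P_e^\pm$ is a fixed linear combination of $K$, $K^*$, $K\circ K^*$ and $K^*\circ K$.
Finally, replace each approximating formula $p$ by $(p+p^*)/2$.
\end{proof}

Let $\mathcal M$ consist of the vectors $m^e$ for all edges $e$, and the vectors $2\delta_e$ for all sign edges $e$.
Here we regard them as vectors of nonnegative integers indexed by $E(\Lambda)$.
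Fix a Lipschitz function $\beta\colon\R\to[0,1]$ with $\beta(1)=1$ and $\beta=0$ on $[1.6,\infty)$.
Given Hermitian formulas $p_e$, put $Q_e=h(p_e(W))$ and define
\begin{align*}
J_m(W)&=\iint\prod_{e:\,m_e>0}Q_e(x,y)^{m_e}\,dx\,dy,\\
g(W)&=\operatorname{Re}\int\prod_{\text{sign edges }e=(u,v)}Q_e(x_u,x_v)\prod_{v\in V(\Lambda)}dx_v,\\
f_s(W)&=g(W)\prod_{m\in\mathcal M}J_m(W)\prod_{e\in E(\Lambda)}\beta\bigl(\|p_e(W)\|_2^2\bigr).
\end{align*}
Every factor is real. By Lemma~\ref{lem:formula}(a), every factor is bounded and Lipschitz in $\delta_\square$, and hence so is $f_s$.

\begin{proof}[Proof of Theorem~\ref{thm:pair}(b)]
Let the $p_e$ run through the sequences of Lemma~\ref{lem:reach}, and take $W=U^\pm$.
Then $Q_e\to h(P_e^\pm)=P_e^\pm$ boundedly in $L^1$, and the factors $\beta$ tend to $1$.

Each $J_m$ tends to a positive multiple of $\bigl|\int\prod_{m_e>0}(\varphi_e^\pm)^{m_e}\bigr|^2$.
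This is positive: by the definition of the groups $A_v$, the integrand is a nonzero constant on its support.

The factor $g$ tends to a positive multiple of
\[
\prod_{v}\int_{A_v}\ \prod_{\text{sign edges }e\ni v}\varphi_e^\pm .
\]
By the relations $\rho^v$, each integrand is $1$, except that it is $-1$ for $U^-$ and $v=v_0$.
So (b) holds once the $p_e$ are far enough along their sequences. We fix such a choice.
\end{proof}

The factor $g$ is a density of a graph of large treewidth.
It remains to show that, on finite graphs, the $2$-WL test determines it whenever the other factors are nonzero.
Call $\psi\colon V(G)\to\C$ \emph{coherent} if $\psi\otimes\bar\psi\in\W(G)$.
Products of coherent functions are coherent.

\begin{lemma}\label{lem:phase}
For each nonzero coherent $\psi$ there is a finite group $\Gamma(\psi)$ of roots of unity such that, on every fiber $C$, either $\psi$ vanishes or
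\[
\{\psi(x')/\psi(x):x,x'\in C\}=\Gamma(\psi).
\]
If $\sum_x\psi(x)\ne0$, then $\Gamma(\psi)$ is trivial, so $\psi$ is constant on each fiber.
\end{lemma}

\begin{proof}
The diagonal of $\psi\otimes\bar\psi$ shows that $|\psi|$ is constant on each fiber.
Let $\Gamma(\psi)$ be the group of unit complex numbers $\omega$ such that multiplication by $\omega$ preserves the multiset $\psi(C')$ for every fiber $C'$.
It is finite because $\psi\neq0$. Each of its elements occurs as a ratio on every fiber where $\psi$ does not vanish.

Conversely, let $x,x'$ lie in one such fiber.
For every fiber $C'$, the multisets
\[
\{\psi(y)\overline{\psi(x)}:y\in C'\}\quad\text{and}\quad\{\psi(y)\overline{\psi(x')}:y\in C'\}
\]
are equal, because their entries depend only on colors.
So $\psi(x')/\psi(x)\in\Gamma(\psi)$.

Finally, $\sum_x\psi(x)$ is fixed by multiplication by $\Gamma(\psi)$.
\end{proof}

\begin{lemma}\label{lem:invariant}
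The function $f_s$ is $\T_2$-invariant.
\end{lemma}

\begin{proof}
Let $G,H$ be $\T_2$-indistinguishable.
By Lemma~\ref{lem:formula}(b), all factors of $f_s$ other than $g$ agree on $G$ and $H$.
We may assume that they are nonzero.
Then $\|p_e(G)\|_2^2<1.6$, so $p_e(G)$ has at most one eigenvalue above $0.9$, counted with multiplicity.
Hence $Q_e=\psi_e\otimes\bar\psi_e$ for a coherent function $\psi_e$.

Let $m\in\mathcal M$. Since $J_m(G)\ne0$, the coherent function $\prod_{m_e>0}\psi_e^{m_e}$ has nonzero sum.
By Lemma~\ref{lem:phase}, it is a nonzero constant on some fiber.
In particular, no $\psi_e$ is zero.

Let $n$ be the least common multiple of the orders $|\Gamma(\psi_e)|$. We claim that $n$ is odd.
Fix an edge $e$, and take a fiber $C$ as above for $m=m^e$.
For $x,x'\in C$, the ratios $\omega_j=\psi_j(x')/\psi_j(x)$ of the functions involved satisfy
\[
\omega_e\prod_j\omega_j^{2M_{ej}}=1 .
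\]
If $n$ is even, raising this equation to the power $n/2$ gives $\omega_e^{n/2}=1$.
As $x,x'$ vary, $\omega_e$ takes every value in $\Gamma(\psi_e)$.
So every order divides $n/2$, contrary to the definition of $n$.

For a sign edge $e$, the vector $2\delta_e\in\mathcal M$ shows in the same way that $|\Gamma(\psi_e)|$ divides $2$.
This order is odd, so it is $1$.
Thus $\psi_e$ is constant on each fiber, and $Q_e$ is constant on each product of two fibers.
By Lemma~\ref{lem:formula}(b), the kernel $Q_e$ of $H$ takes the same constant values on the corresponding products.
Corresponding fibers have equal sizes.
So one bijection $V(G)\to V(H)$ preserves the kernels $Q_e$ of all sign edges, and $g(G)=g(H)$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:pair} and~\ref{thm:main}.

\section{Graphs with Features}

\subsection{Definition}

Let $x\colon V(G)\to\{0,1,2\}$ be a feature map, and let $\phi\colon\{0,1,2\}\to[0,1]$.
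The \emph{$(F,\phi)$-convolution} of~\cite{nt} is
\[
\hom(F,G,x;\phi)=\sum_{\pi\in\mathrm{Hom}(F,G)}\ \prod_{a\in V(F)}\phi(x(\pi(a))).
\]
Note that the same $\phi$ is used at every vertex of $F$.
We normalize by $n^{|V(F)|}$, where $n=|V(G)|$.
Our target is
\[
f_\ast(G,x)=n^{-3}\,\bigl|\{\text{walks }abc\text{ in }G:\ x(a)=0,\ x(b)=1\}\bigr| .
\]
This is a colored homomorphism density, so it is continuous for the usual convergence of colored graphs.

\subsection{Non-universality Theorem}

\begin{theorem}\label{thm:features}
The convolutions with stars determine $f_\ast$ on all finite featured graphs.
However, $f_\ast$ is not a uniform limit of continuous functions of finitely many normalized convolutions, even when all $F$ and $\phi$ are allowed.
\end{theorem}

\begin{proof}
The one-vertex star with $\phi=1$ gives $n$.
Take $\phi(i)=(n+1)^{-i}$, and let $d_\phi(b)$ be the sum of $\phi(x(a))$ over the neighbors $a$ of $b$.
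The star convolutions are the moments of the finitely supported measure $\sum_b\phi(x(b))\,\delta_{d_\phi(b)}$, so they determine it.
In base $n+1$, the position of an atom gives the number of neighbors with each feature.
Its mass gives the number of vertices of each feature that have these neighbor counts.
These data determine $f_\ast$.

For the second statement we use two random featured graphs, indexed by a sign.
Each vertex independently receives a uniform angle $\theta$ and a side, which is $1$ with probability $1/3$ and $2$ otherwise.
Vertices $(1,\theta)$ and $(2,\theta')$ are joined with probability $(1+\sin(\theta-\theta'))/2$, and there are no edges within a side.
A vertex with angle $\theta$ receives feature $j$ with probability $(1+\cos(\theta\mp2\pi j/3))/3$.

As $n\to\infty$, each normalized convolution converges in probability to the corresponding integral, in which a vertex is weighted by the conditional mean of $\phi$.
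This weight is $c_0+c_1\cos(\theta\mp\theta_0)$, where $c_0,c_1,\theta_0$ depend only on $\phi$.
Rotating all angles by $2\theta_0$ preserves the edge probabilities and turns one weight into the other.
So every normalized convolution has the same limit for both signs.

The normalized degrees tend to $1/3$ on side $1$ and to $1/6$ on side $2$. Also,
\[
\mathbb E\,[\cos(\theta-\sigma)\sin(\theta-\theta')\cos(\theta'-\sigma')]=\tfrac14\sin(\sigma-\sigma').
\]
Splitting according to the side of $b$, we find that $f_\ast$ tends to
\[
\frac29\cdot\frac1{18}\left[\frac16\Bigl(1\mp\frac{\sqrt3}{8}\Bigr)+\frac13\Bigl(1\pm\frac{\sqrt3}{8}\Bigr)\right]
=\frac1{162}\Bigl(1\pm\frac{\sqrt3}{24}\Bigr).
\]
The two limits differ.
\end{proof}

This obstruction comes from sharing $\phi$ among the vertices of the pattern.
It disappears when each vertex has its own weight function, as in the signal-weighted densities of~\cite{herbst}.

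\section{Conclusion}

On graphs of unbounded size, the functions that a pattern family determines and the functions that it approximates can be far apart.
Patterns of treewidth two determine a Lipschitz function whose approximation requires patterns with arbitrarily large clique minors.
A result on distinguishing finite graphs therefore does not by itself give an approximation guarantee that is uniform in the size.
For such a guarantee, invariance has to be checked on graphons, where Theorem~11 of~\cite{nt} applies.

Our classification does not cover the minor-closed families that omit some graph of treewidth two.
Forests are universal by~\cite{hng}. We do not know whether outerplanar graphs are.

\end{document}
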